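# Actively Learning to Abstain: A Doubly Exponential Threshold for Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When part of a population carries nearly random labels, a learner must locate that part before it can abstain on it. Zhang et al. (2023) locate it through the mistakes of a predictor, so their sample bound pays for the complexity of the predictor class. We determine how much of this cost can be saved by requesting labels from a pool of $N$ unlabeled points. For predictor classes of VC dimension $d$ and a small noise gap $\lambda$, the worst-case answer is all or nothing. We construct a class for which no pool of size up to $\lambda^{-2^{d-3}}$ saves more than a constant factor over passive learning. Once the pool has size about $\lambda^{-2^{d+2}}$, the predictor class disappears from the label bound altogether. For finite classes we obtain a tight trade-off, in which $\log|\mathcal F|$ is replaced by $\log(|\mathcal F|/\log N)$. For each individual class, the logarithm of the pool size needed under a fixed label budget is proportional to the dual VC dimension.

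## 1 Introduction

A laboratory may want to know which patients an assay is informative for before it builds a diagnostic model. A fund may want to know which market regimes are predictable before it builds a forecast. In such settings unlabeled records are often plentiful and outcomes are expensive. It would be useful to answer the first question with far fewer outcomes than the model itself requires.

Zhang et al. (2023) formalize the first question as learning a *selector*. An unknown $g^*\in\mathcal G$ separates informative from uninformative inputs. Labels follow an unknown predictor $f^*\in\mathcal F$, with noise rates on the two sides that differ by at least $\lambda$. Given an accurate enough predictor, their Theorem 1 and Corollary 1 recover $g^*$ to error $\varepsilon$ from

$$
O\left(\frac{\ln(|\mathcal G|/\delta)}{\lambda^2\varepsilon}+\frac{\ln(|\mathcal F|/\delta)}{\lambda\varepsilon}\right)
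$$

examples. Their lower bound concerns the first term. The second term is the price of not knowing $f^*$. They name active learning as a direction for future work.

In this paper we determine how far active learning can reduce the second term. If a point could be labeled twice, the agreement between its labels would reveal its noise level, and no predictor would be needed. A pool gives only one label per example. It may, however, contain *twins*: two points to which $f^*$ very probably gives the same unknown label. Our method finds twins without estimating $f^*$, and we bound the pool size it needs.

Our main result is that no method can substantially lower this pool size in the worst case. We construct a class of VC dimension $d$ on a doubly exponentially large domain. On every small set of distinct points, informative data look like uninformative data, so choosing the points does not help. Together, the bounds place a threshold at

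$$
\ln N=\Theta\big(2^d\ln(1/\lambda)\big).
$$

Below it, the predictor costs as many labels as in passive learning. Above it, the predictor costs none.

## 2 Related work

**Learning with abstention.** The model is due to Zhang et al. (2023). Zhang et al. (2025) continue its passive study through weighted risk minimization. Shekhar et al. (2019), Puchkin & Zhivotovskiy (2021) and Zhu & Nowak (2022) study active learning with a reject option. Their goal is a classifier of small risk, so their label bounds must depend on the predictor class. We ask for the selector alone and count unlabeled data as a second resource.

**Active learning and testing.** Kääriäinen (2006) removes label noise by repeated queries. Hanneke & Yang (2015) imitate repeated queries by grouping an unlimited pool into cells on which the target is nearly constant. Our twins follow this idea, and also resemble difference-based variance estimation (Rice, 1984). Our way of pairing points adapts the low-crossing method of Chazelle & Welzl (1989).

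The closest lower bound is due to Balcan et al. (2012). They show that testing whether a function is one of $M$ coordinates takes $\Omega(\log M)$ labels from a polynomial-size pool. Alon et al. (2016) treat $k$-linear functions and other classes, and Blum & Hu (2018) study tolerant testing. We use the coordinate class of Balcan et al. and their device of a union bound over query sets. To our knowledge, the threshold for VC classes, the matching trade-off for finite classes and the characterization by the dual VC dimension are new.

## 3 Problem formulation

Predictors and selectors map $\mathcal X$ to $\{+1,-1\}$. We identify a selector $g$ with the set $\{x:g(x)=1\}$, and make the usual measurability assumptions.

**Definition 1 (Noisy Generative Process; Zhang et al., 2023).** Fix a gap $\lambda\in(0,\frac12]$. A process consists of a marginal $\mathcal D$, a predictor $f^*$, a selector $g^*$ and a function $\rho:\mathcal X\to[0,1]$ with

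$$
\rho(x)\ge\tfrac12+\lambda\ \text{ for }x\in g^*,\qquad \rho(x)\le\tfrac12-\lambda\ \text{ for }x\notin g^*.
$$

An example has $x\sim\mathcal D$. Its label is $f^*(x)$ with probability $\rho(x)$, and a fair random sign otherwise. Thus $\mathbb E[y\mid x]=\rho(x)f^*(x)$.

Our $\lambda$ is their $\bar\lambda$. We allow equality in the gap condition, as their lower-bound construction does.

**Assumption 1.** The learner knows $\lambda$, a class $\mathcal F\ni f^*$ and a finite class $\mathcal G\ni g^*$ with $|\mathcal G|\ge2$.

**Problem 1 (Actively Learning to Abstain).** Fix $\varepsilon\in(0,\frac12]$ and $\delta\in(0,\frac1{10}]$. An *$(N,q)$-learner* sees the features of at most $N$ independent examples and adaptively uncovers at most $q$ of their labels. It outputs a selector $\hat g$, not necessarily in $\mathcal G$. Under every process satisfying Assumption 1, it must achieve $\mathcal D(\hat g\ne g^*)\le\varepsilon$ with probability at least $1-\delta$.

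Each example has a single label, and the learner may be randomized. Passive learning is the case $N=q$.

**Definition 2 (Dual VC Dimension).** The dual VC dimension $d^*$ of $\mathcal F$ is the largest $m$ for which some $f_1,\dots,f_m\in\mathcal F$ make the map $x\mapsto(f_1(x),\dots,f_m(x))$ onto $\{\pm1\}^m$.

Throughout, $c$ and $C$ are positive absolute constants, and $\ln_+u=\max\{\ln u,0\}$.

## 4 Our method

A *region* is a set $g\setminus g'$ with $g,g'\in\mathcal G$. It is *informative* if it lies inside $g^*$, and *uninformative* if it is disjoint from $g^*$. Two points lie in the same *cell* if no selector separates them. There are $J\le2^{|\mathcal G|}$ cells, and every region is a union of cells.

We use two tests, each of which serves all regions with a single batch of labels. Both depend on an integer $k$, and we put $n=\lceil32k/\varepsilon\rceil$.

### 4.1 Twin test

For a nonempty $V\subseteq\mathcal F$, let $\mathrm{pk}(V)$ be the largest size of a set of points for which some finitely supported distribution $\mu$ on $V$ satisfies

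$$
\mu\{f:f(x)\ne f(x')\}>\lambda/8\quad\text{for all distinct $x,x'$ in the set.}
$$

The *twin test for $V$* takes $n$ disjoint blocks of the pool, each of length

$$
L=\left\lceil\frac{128\,J\,\mathrm{pk}(V)}{\lambda\varepsilon}\right\rceil .
$$

It picks a pair $(x,x')$ from each block by the rule of Lemma 4 and uncovers both labels $(y,y')$. For a region $R$, it averages $yy'$ over the first $k$ pairs with $x\in R$. It accepts $R$ if there are $k$ such pairs and the average is at least $\frac14+\lambda^2$.

### 4.2 Fit test

The *fit test* labels $n$ examples. For a region $R$, it returns the set $V_R$ of predictors that make at most $k/4$ mistakes on the first $k$ of these examples in $R$. If fewer than $k$ fall in $R$, then $V_R=\emptyset$.

The tests can be combined. A large $V_R$ is itself evidence that $R$ is informative, while twins for a small $V_R$ can be found in a small pool. We turn verdicts into a selector by pairwise elimination, in the style of the tournaments in Devroye & Lugosi (2001).

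**Algorithm 1.** Step 1 and each test use disjoint parts of the pool.

1. Take $n$ unlabeled points. Call a region *heavy* if it contains at least $n\varepsilon/4$ of them.
2. Accept or reject each region $R$ by one of three rules.
   - **Rule F:** accept if $V_R\neq\emptyset$.
   - **Rule T:** accept if the twin test for $\mathcal F$ accepts.
   - **Rule FT$(m)$:** let $V$ be the union of all sets $V_R$ of size at most $m/|\mathcal G|^2$. Accept if $|V_R|>m/|\mathcal G|^2$, or if $V\ne\emptyset$ and the twin test for $V$ accepts.
3. Discard $g$ if, for some $g'$, either $g\setminus g'$ is heavy and rejected, or $g'\setminus g$ is heavy and accepted. Output any survivor, or an arbitrary selector if none survives.

## 5 Theoretical results

**Main Result (Informal).** *For small $\lambda$, not knowing the predictor costs on the order of $d\ln(1/\lambda)/(\lambda\varepsilon)$ labels in the worst case, until the pool reaches size $\lambda^{-\Theta(2^d)}$. Beyond that size the cost vanishes.*

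Proofs are in Appendix A. All lower bounds hold even when the learner knows $\mathcal D$.

**Theorem 1 (All-or-Nothing Threshold).** *Let $d\ge1$.*

*(a) Let $s\ge1$ be an integer, $\lambda\le2^{-9}$ and $\varepsilon<1/(2s)$. There are a class $\mathcal F$ of VC dimension at most $d$ and a class $\mathcal G$ of size $s+1$ such that every $(N,q)$-learner with $N\le\lambda^{-2^{d-3}}$ has*

$$
q\ \ge\ c\,s\left(\frac{\ln(1/\delta)}{\lambda^2}+\frac{d\ln(1/\lambda)}{\lambda}\right).
$$

*The first term is needed for every $N$.*

*(b) For every $\lambda$, every $\mathcal F$ of VC dimension at most $d$ and every $\mathcal G$, there is a passive learner with*

$$
N=q\le\frac C\varepsilon\left(\frac{\ln(|\mathcal G|/\delta)}{\lambda^2}+\frac{d\ln(1/\lambda)}{\lambda}\right).
$$

*(c) Under the conditions of (b), there is a learner with*

$$
q=\frac{C\ln(|\mathcal G|/\delta)}{\lambda^2\varepsilon},\qquad N=(128/\lambda)^{2^{d+1}}q^2 .
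$$

**Remark 1.** Take $\varepsilon\le\frac13$, $s=\lfloor1/(3\varepsilon)\rfloor$ and $\delta\le\varepsilon$. Then (a) matches (b) up to an absolute constant, and its first term matches (c). For $\lambda\le2^{-9}$, the pool in (c) has size at most $\lambda^{-2^{d+2}}q^2$. Apart from the factor $q^2$, raising the pool size to the power 32 therefore takes the learner from the passive rate to a rate free of $d$.

For finite predictor classes, the saving is gradual.

**Theorem 2 (Label–Pool Trade-off).**

*(a) Let $s,M\ge1$ be integers and $\varepsilon<1/(2s)$. There are classes with $|\mathcal F|=sM+1$ and $|\mathcal G|=s+1$ such that, for every $N$, every $(N,q)$-learner has*

$$
q\ \ge\ c\,s\left(\frac1{\lambda^2}+\frac1\lambda\ln_+\frac{M}{\ln(3N)}\right).
$$

*(b) For any finite $\mathcal F$ and $\mathcal G$, put*

$$
q=\frac C\varepsilon\left(\frac{\ln(|\mathcal G|/\delta)}{\lambda^2}+\frac1\lambda\ln_+\frac{|\mathcal F|}{\ln(3N)}\right).
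$$

*If $N\ge q^4$, there is an $(N,q)$-learner.*

With two selectors, $\varepsilon=\frac13$ and $\delta=\frac1{10}$, these bounds agree up to constants. In that case each saving of order $1/\lambda$ labels corresponds to squaring the pool size.

**Remark 2.** Theorem 2(a) holds for every gap, including the case $\lambda=\frac12$ of purely random uninformative labels. For $M=2^d$, its class has VC dimension at most $d$. So for any $\gamma\in(0,1)$, it forces $\Omega(s\gamma d/\lambda)$ labels whenever $\ln(3N)\le2^{(1-\gamma)d}$. A doubly exponential pool is thus necessary at every gap.

**Remark 3.** Under a noise margin $h$, Theorem 2 of Zhang et al. (2023) states a predictor term $\ln(|\mathcal F|/\delta)/(h^2\varepsilon)$, without the factor $1/\lambda$ implied by their Theorem 1 and Corollary 1. That factor cannot be dropped. For small $\lambda$, the instance in our Theorem 2(a) has constant margin. With $s=1$ and $\ln M\approx\lambda^{-2}$, it forces $\Omega(\lambda^{-3})$ passive examples rather than $O(\lambda^{-2})$.

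The next result applies to each class individually.

**Theorem 3 (Pool Size for Every Class).** *Let $\mathcal F$ have dual VC dimension $d^*$.*

*(a) If $\mathcal G$ contains both constant selectors and $\varepsilon<\frac12$, every $(N,q)$-learner has*

$$
\ln(3N)\ \ge\ \frac{\lambda}{32}\,e^{-36\lambda q}\,(d^*-1).
$$

*(b) If $d^*<\infty$, then for every $\mathcal G$ there is a learner with*

$$
q=\frac{C\ln(|\mathcal G|/\delta)}{\lambda^2\varepsilon},\qquad N=2^{|\mathcal G|}(87/\lambda)^{d^*+1}q^2.
$$

Fix $\mathcal G,\lambda,\varepsilon,\delta$ as in (a), and fix a label budget at least as large as in (b). The least sufficient pool then satisfies $\ln(3N)=\Theta(d^*+1)$, with constants independent of $\mathcal F$. It is exponential in the dimension for halfspaces, and doubly exponential in the VC dimension for coordinate functions on the cube.

These savings can be combined with the usual active-learning savings in $\varepsilon$. The *star number* $\mathfrak s$ of $\mathcal G$ (Hanneke & Yang, 2015) is the largest $m$ for which there are points $x_1,\dots,x_m$ and selectors $g_0,\dots,g_m$ such that, on these points, each $g_j$ with $j\ge1$ differs from $g_0$ exactly at $x_j$.

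**Corollary 1 (Small Star Number).** *Let $T=\lceil\log_2(1/\varepsilon)\rceil$. Let $(N_0,q_0)$ be any of the upper bounds above, taken at accuracy $1/(2\mathfrak s)$ and failure probability $\delta/(2T)$. Then there is a $(T\lceil2N_0/\varepsilon\rceil,\ Tq_0)$-learner for accuracy $\varepsilon$ and failure probability $\delta$.*

The selector classes in Theorems 1(a) and 2(a) have $\mathfrak s=s$. So the resulting product of the star number and the predictor term is necessary, up to the factor $T$.

## 6 Conclusion and Future Work

Active queries can remove the predictor class from the label cost of learning where to abstain. In the worst case this takes a doubly exponential pool, and at small gaps a pool below the threshold saves only a constant factor. The upper bounds are statistical, and we make no claim of computational efficiency.

Two questions remain. We have not determined the constant in $\ln N=\Theta(2^d\ln(1/\lambda))$. It appears related to the largest set system with no full Venn diagram on $d+1$ sets (Keevash et al., 2019). Also, the abrupt transition is proved only for $\lambda\le2^{-9}$. For larger gaps we locate the threshold only to first order in $\log\log N$.

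## References

- N. Alon, R. Hod, A. Weinstein. On active and passive testing. *Combinatorics, Probability and Computing*, 2016.
- P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.
- M.-F. Balcan, E. Blais, A. Blum, L. Yang. Active property testing. *FOCS*, 2012.
- A. Blum, L. Hu. Active tolerant testing. *COLT*, 2018.
- B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 1989.
- D. Cohn, L. Atlas, R. Ladner. Improving generalization with active learning. *Machine Learning*, 1994.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.
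- M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.
- P. Keevash, I. Leader, J. Long, A. Z. Wagner. The extremal number of Venn diagrams. arXiv preprint, 2019.
- N. Puchkin, N. Zhivotovskiy. Exponential savings in agnostic active learning through abstention. arXiv:2102.00451, 2021.
- J. Rice. Bandwidth choice for nonparametric regression. *Annals of Statistics*, 1984.
- N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 1972.
- S. Shekhar, M. Ghavamzadeh, T. Javidi. Active learning for binary classification with abstention. arXiv:1906.00303, 2019.
- Y. Zhang, S. Zheng, M. Dalirrooyfard, P. Wu, A. Schneider, A. Raj, Y. Nevmyvaka, C. Chen. Learning to abstain from uninformative data. arXiv:2309.14240, 2023.
- Y. Zhang, J. Lin, F. Li, S. Zheng, A. Raj, A. Schneider, Y. Nevmyvaka. Reweighting improves conditional risk bounds. arXiv:2501.02353, 2025.
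- Y. Zhu, R. Nowak. Efficient active learning with abstention. arXiv:2204.00043, 2022.

## A Details of the Theoretical Results

### A.1 Preliminary

All lower bounds use one family of instances. Take an integer $s\ge1$, a finite set $U$ with a distribution $Q$, and a map $v:U\to\{0,1\}^M$. Let $\mathcal X=[s]\times U$ and $\mathcal D=\mathrm{Unif}[s]\times Q$. We call $\{j\}\times U$ the $j$-th *sector*.

- The selectors are $g_0=\emptyset$ and $g_j=\{j\}\times U$ for $j\in[s]$.
- The predictors are $f_0\equiv1$ and $f_{j,a}$ for $j\in[s]$ and $a\in[M]$. Here $f_{j,a}(j,u)=1-2v(u)_a$, and $f_{j,a}=1$ outside sector $j$.

We use only processes with $\rho=\frac12+\lambda$ on $g^*$ and $\rho=\frac12-\lambda$ elsewhere. Let $\mathbb P_0$ be the process with $(f^*,g^*)=(f_0,g_0)$, and $\mathbb P_{j,a}$ the process with $(f_{j,a},g_j)$. Their label distributions agree outside sector $j$. At a point $(j,u)$ with $v(u)_a=b$, the likelihood ratio of $\mathbb P_{j,a}$ to $\mathbb P_0$ for a label $y$ is

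$$
\ell(b,y)=\frac{1+y(\frac12+\lambda)(1-2b)}{1+y(\frac12-\lambda)}\ \ge0 .
$$

Put $p=2\lambda/(1+2\lambda)$, so that $(\frac12+\lambda)(1-2p)=\frac12-\lambda$. The denominator of $\ell$ is at least $\frac12+\lambda$. Hence, for each fixed $y$ and $b\sim\mathrm{Bernoulli}(p)$,

$$
\mathbb E\,\ell(b,y)=1,\qquad \mathrm{Var}\,\ell(b,y)\le4p(1-p)\le8\lambda. \tag{1}
$$

For real $t>0$, call a list $v_1,\dots,v_W\in\{0,1\}^M$ *$t$-balanced* if

$$
\frac1M\sum_{a=1}^M\prod_{i\in I}\ell(v_{i,a},y_i)\ \ge\ \frac12
\quad\text{for all }I\subseteq[W]\text{ with }|I|\le t\text{ and all }y\in\{\pm1\}^I. \tag{2}
$$

Any sublist of a $t$-balanced list, in any order, is $t$-balanced. A pool $(j_i,u_i)_{i\le N}$ is *$t$-balanced* if the list $v(u_1),\dots,v(u_N)$ is.

### A.2 Proof of the Information Theoretic Lower Bounds

In this subsection $\varepsilon<1/(2s)$. Let $q_j$ be the number of labels uncovered in sector $j$, and let $S$ be the event $\mathcal D(\hat g=1)\le\varepsilon$. Then $S$ is the event of success when $g^*=g_0$. It implies failure when $g^*=g_j$, since the error is then at least $1/s-\varepsilon>\varepsilon$.

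**Lemma 1.** *If the pool is $t$-balanced with probability at least $0.9$, then every $(N,q)$-learner has $q>st/4$.*

*Proof.* Suppose $q\le st/4$. At most $s/4$ sectors receive more than $t$ queries, so some $j$ has $\mathbb P_0(q_j>t)\le\frac14$. Let $B$ be the event that $S$ holds, $q_j\le t$ and the pool is $t$-balanced. Then $\mathbb P_0(B)\ge0.9-0.25-0.1=0.55$.

The pool features and the learner's random bits have the same law under all the processes. Fix them. A transcript of revealed labels then determines the queried positions and the output. Let $I$ be the set of queried positions in sector $j$. The probability of the transcript under $\frac1M\sum_a\mathbb P_{j,a}$ equals its probability under $\mathbb P_0$ times the left side of (2). On $B$, this factor is at least $\frac12$. Therefore

$$
\frac1M\sum_a\mathbb P_{j,a}(S)\ \ge\ \tfrac12\,\mathbb P_0(B)\ >\ 0.1\ \ge\ \delta ,
$$

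and the learner violates its guarantee under some $\mathbb P_{j,a}$. ∎

**Lemma 2.** *Let $v_1,\dots,v_W\in\{0,1\}^M$ have independent $\mathrm{Bernoulli}(p)$ entries, and put*

$$
t(M,W)=\frac1{9\lambda}\ln\frac{\lambda M}{32\ln(3W)} .
$$

*If $t=t(M,W)>0$, the list is $t$-balanced with probability at least $0.9$.*

*Proof.* If $t<1$, only $I=\emptyset$ is allowed, and (2) holds. Let $t\ge1$ and fix $(I,y)$. By (1), the products $Z_a=\prod_{i\in I}\ell(v_{i,a},y_i)$ are independent and nonnegative, with mean $1$ and second moment at most $\sigma=e^{8\lambda t}$.

Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we have $\mathbb Ee^{-\theta Z_a}\le e^{-\theta+\theta^2\sigma/2}$ for $\theta\geq 0$. Markov's inequality with $\theta=1/(2\sigma)$ shows that (2) fails for $(I,y)$ with probability at most $e^{-M/(8\sigma)}$. By the definition of $t$,

$$
\frac M{8\sigma}=\frac{4e^{\lambda t}}{\lambda}\ln(3W)\ \ge\ 4t\ln(3W).
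$$

There are at most $(2W+1)^{\lfloor t\rfloor}\le(3W)^t$ pairs $(I,y)$. The total failure probability is at most $(3W)^{-3t}\le\frac1{27}$. ∎

**Lemma 3.** *On every instance of A.1 and for every $N$, a learner needs $q\ge s/(128\lambda^2)$. If $\lambda\le\frac14$, it needs $q\ge s\ln(1/\delta)/(20\lambda^2)$.*

*Proof.* Let $\lambda\le\frac14$, and compare $\mathbb P_0$ with the process $(f_0,g_j)$. Only labels in sector $j$ have different laws. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, each of them contributes at most

$$
\frac{\lambda^2}{(\frac14-\frac\lambda2)(\frac34+\frac\lambda2)}\le10\lambda^2 .
$$

The event $S$ has probability at least $1-\delta$ under the first process and at most $\delta$ under the second. The chain rule and data processing give

$$
10\lambda^2\,\mathbb E_0q_j\ \ge\ (1-2\delta)\ln\frac{1-\delta}{\delta}\ \ge\ \tfrac12\ln(1/\delta).
$$

Summing over $j$ proves both claims for $\lambda\le\frac14$. For $\lambda>\frac14$, note that every pool is $\frac12$-balanced. Lemma 1 gives $q>s/8\ge s/(128\lambda^2)$. ∎

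**Proof of Theorem 1(a).** Lemma 3 gives the first term for every $N$. If $d<54$, it also gives the second, because $\ln(1/\lambda)\le1/\lambda$; in that case we may take $v\equiv0$. So let $d\ge54$, and put

$$
r=\frac1p=1+\frac1{2\lambda},\qquad D=d+1,\qquad M=\lfloor r^{D/4}\rfloor,\qquad W=\lfloor r^{2^{d-1}}\rfloor .
$$

Since $\lambda\le2^{-9}$, we have $r\ge2^8$ and $\lambda^{-8/9}\le r\le\lambda^{-1}$. Draw a $W\times M$ matrix with independent $\mathrm{Bernoulli}(p)$ entries. Let $U=[W]$, let $Q$ be uniform, and let $v(u)$ be row $u$ of the matrix.

*Step 1: the VC dimension is at most $d$.* Suppose $D$ points are shattered. Some predictor is $-1$ on all of them, so they lie in one sector and correspond to $D$ distinct rows. Every nonzero pattern in $\{0,1\}^D$ must appear on these rows in some column, and different patterns need different columns.

A given column shows a given pattern with $w$ ones with probability at most $p^w$. The patterns contain $D2^{D-1}$ ones in total. For fixed rows, a union bound over the choices of columns shows that all nonzero patterns appear with probability at most

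$$
M^{2^D}p^{D2^{D-1}}\ \le\ r^{D2^{D-2}-D2^{D-1}}\ =\ r^{-D2^{d-1}}\ \le\ W^{-D}.
$$

There are at most $W^D/2$ sets of $D$ rows. So the VC dimension is at most $d$ with probability at least $\frac12$.

*Step 2: the rows are balanced.* We have $\ln M\ge\frac D4\ln r-\ln2\ge\frac d4\ln r$ and $\ln(3W)\le2^d\ln r\le2^d/\lambda$. Using $\ln2\le\frac18\ln r$ and $32\le1/\lambda$, the number $t=t(M,W)$ satisfies

$$
9\lambda t\ \ge\ \frac d4\ln r-d\ln2-\ln\frac{32}{\lambda^2}\ \ge\ \Big(\frac d9-3\Big)\ln\frac1\lambda\ \ge\ \frac d{18}\ln\frac1\lambda .
$$

By Lemma 2, the rows are $t$-balanced with probability at least $0.9$. Some matrix therefore has the properties of both steps. Fix such a matrix.

*Step 3: the pool repeats no row.* We have $W\ge\frac12\lambda^{-(16/9)2^{d-2}}$ and $N^2\le\lambda^{-2^{d-2}}$. So a row repeats with probability at most

$$
\frac{N^2}{2W}\le\lambda^{(7/9)2^{d-2}}<0.1 .
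$$

A pool without repeated rows is $t$-balanced. Lemma 1 now gives $q>st/4\ge sd\ln(1/\lambda)/(648\lambda)$. Averaging this bound with Lemma 3 completes the proof. ∎

**Proof of Theorem 2(a).** Let $U=\{0,1\}^M$ and $Q=\mathrm{Bernoulli}(p)^M$, and let $v$ be the identity. Apply Lemma 2 to the pool itself, with $W=N$, and then apply Lemma 1. This gives

$$
q\ \ge\ \frac s{36\lambda}\ln\frac{\lambda M}{32\ln(3N)} , \tag{3}
$$

which also holds trivially when the logarithm is not positive. Since $\ln(32/\lambda)\le3/\lambda$,

$$
\frac s\lambda\ln_+\frac M{\ln(3N)}\ \le\ 36q+\frac{3s}{\lambda^2}.
$$

Lemma 3 gives $s/\lambda^2\le128q$, and the claim follows.

For Remark 2, note that a shattered set lies in one sector, where $\mathcal F$ has only $M+1$ distinct restrictions. If $M=2^d$, this is fewer than $2^{d+1}$. ∎

**Proof of Theorem 3(a).** The claim is trivial if $d^*\le1$. Let $1\le M\le d^*-1$, and take $f_0,\dots,f_M\in\mathcal F$ that realize all sign vectors as in Definition 2. For each $v\in\{0,1\}^M$, choose a point $x_v$ with $f_0(x_v)=1$ and $f_a(x_v)=1-2v_a$ for all $a\in[M]$. On these points, the chosen predictors and the two constant selectors form the instance of Theorem 2(a) with $s=1$. Rearranging (3) gives $\ln(3N)\ge\frac\lambda{32}e^{-36\lambda q}M$. ∎

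### A.3 Proof of the Label Complexity Upper Bounds

Put $\zeta=e^{-k\lambda^2/32}$, and call a region *large* if its mass is at least $\varepsilon/16$. Among $n$ draws, a large region receives at least $2k$ in expectation. It receives fewer than $k$ with probability at most $e^{-k/4}\le\zeta$.

**Lemma 4 (Pairing).** *Let $V\subseteq\mathcal F$ be nonempty. There is a randomized rule that takes $L\ge2$ independent features and picks two distinct positions, with features $(x,x')$, such that $x\sim\mathcal D$ and, for every region $R$ and every $f\in V$,*

$$
\mathbb P\big(x\in R\ \text{ and }\ [\,x'\notin R\text{ or }f(x')\ne f(x)\,]\big)\ \le\ \frac\lambda8\,\mathcal D(R)+\frac{J\,\mathrm{pk}(V)}L .
$$

*The rule does not depend on $\mathcal D$.*

*Proof.* Fix the features $x_1,\dots,x_L$. Let $I$ be the set of positions in one cell, and suppose $|I|\ge2$. Consider the following finite zero-sum game. One player picks a map $\phi:I\to I$ with no fixed point. The other picks the restriction of some $f\in V$ to these positions. The first player pays the number of $i\in I$ with $f(x_i)\ne f(x_{\phi(i)})$.

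Against a mixed strategy $\mu$, send each $i$ to a nearest other position in the pseudometric $\mu\{f:f(x_i)\ne f(x_j)\}$. The positions whose nearest neighbor is farther than $\lambda/8$ are pairwise more than $\lambda/8$ apart, so there are at most $\mathrm{pk}(V)$ of them. The expected payment is therefore at most $\lambda|I|/8+\mathrm{pk}(V)$. By the minimax theorem, some random $\phi$ achieves this bound against every $f\in V$.

Use such a map in each cell. Send a position that is alone in its cell to any other position, which creates at most $1\le\mathrm{pk}(V)$ bad pair for that cell. Finally, choose $i\in[L]$ uniformly and return $(i,\phi(i))$. Then $x_i\sim\mathcal D$. To obtain the bound, sum over the cells inside $R$, divide by $L$, and average over the features. ∎

**Lemma 5 (Twin Test).** *Let $R$ be large. If $R$ is uninformative, the twin test for any nonempty $V$ accepts it with probability at most $2\zeta$. If $R$ is informative and $f^*\in V$, the test rejects it with probability at most $2\zeta$.*

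*Proof.* By the choice of $L$, the bracketed event of Lemma 4 has probability at most $\lambda/4$ given $x\in R$. Given the chosen features, the two labels are independent, so

$$
\mathbb E[yy'\mid x,x']=\rho(x)\rho(x')f^*(x)f^*(x').
$$

If $R$ is informative and $f^*\in V$, then

$$
\mathbb E[yy'\mid x\in R]\ \ge\ (\tfrac12+\lambda)^2-2\cdot\tfrac\lambda4\ =\ \tfrac14+\lambda^2+\tfrac\lambda2 .
$$

If $R$ is uninformative, we only need that $x'\notin R$ has conditional probability at most $\lambda/4$. This gives

$$
\mathbb E[yy'\mid x\in R]\ \le\ (\tfrac12-\lambda)^2+\tfrac\lambda4\ \le\ \tfrac14+\lambda^2-\tfrac\lambda2 .
$$

Condition on which blocks have $x\in R$. Except with probability $\zeta$, there are at least $k$ of them. The first $k$ products are then independent, with the means bounded above. By Hoeffding's inequality, the verdict is wrong with probability at most $e^{-k\lambda^2/8}\le\zeta$. ∎

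**Lemma 6 (Fit Test).** *If $R$ is large and informative, then $\mathbb P(f^*\notin V_R)\le2\zeta$. If $R$ is uninformative, then*

$$
\mathbb P(|V_R|>b)\le\zeta+\frac{|\mathcal F|}{b}e^{-k\lambda/16},\qquad
\mathbb P(V_R\ne\emptyset)\le\zeta+\Big(\frac{ek}d\Big)^de^{-k\lambda/16}.
$$

*The first bound holds for finite $\mathcal F$ and $b>0$. The second holds when $\mathcal F$ has VC dimension at most $d$, with $1\le d\le k$.*

*Proof.* Condition on the features. If fewer than $k$ fall in $R$, then $V_R=\emptyset$. This matters only in the informative case, where it has probability at most $\zeta$. Otherwise let $y_1,\dots,y_k$ be the labels used.

If $R$ is informative, $f^*$ errs on each label independently with probability at most $\frac14-\frac\lambda2$. By Hoeffding's inequality, it makes more than $k/4$ mistakes with probability at most $e^{-k\lambda^2/2}\le\zeta$.

Let $R$ be uninformative, and put $\eta=\frac14+\frac\lambda4\le\frac38$. Then $|\mathbb Ey_i|\le\frac12-\lambda\le1-2\eta$. So we may write $y_i=u_i\xi_i$ with all $u_i,\xi_i$ independent signs, $\mathbb P(\xi_i=-1)=\eta$ and $\mathbb Eu_i=\mathbb Ey_i/(1-2\eta)$. Let $B$ count the indices with $\xi_i=-1$, and let $E$ be the event $B\ge k(\frac14+\frac\lambda8)$. Hoeffding's inequality gives $\mathbb P(E^c)\le\zeta$.

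Fix $w\in\{\pm1\}^k$, let $\mathrm{err}(w)$ count its disagreements with $y$, and put $\theta=(1-\eta)/\eta\ge\frac53$. Given $u$, the quantity $\theta^{B-\mathrm{err}(w)}$ is the likelihood ratio of an $\eta$-noisy copy of $w$ to an $\eta$-noisy copy of $u$. Its mean is therefore $1$. By Markov's inequality and $\ln\frac53>\frac12$,

$$
\mathbb P\big(E,\ \mathrm{err}(w)\le k/4\big)\le\theta^{-k\lambda/8}\le e^{-k\lambda/16}.
$$

Summing over $\mathcal F$ and applying Markov's inequality to $|V_R|\mathbf 1_E$ gives the first bound. A union bound over the at most $(ek/d)^d$ restrictions of $\mathcal F$ gives the second. ∎

**Lemma 7 (Elimination).** *Suppose $k\ge32\lambda^{-2}\ln(5|\mathcal G|^2/\delta)$. Suppose also that each large informative region is rejected, and each large uninformative region is accepted, with probability at most $4\zeta$. Then, with probability at least $1-\delta$, $g^*$ survives and every survivor has error at most $\varepsilon$.*

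*Proof.* A region of mass at least $\varepsilon/2$ fails to be heavy with probability at most $e^{-n\varepsilon/16}\le\zeta$. A region that is not large is heavy with probability at most $(e/4)^{n\varepsilon/4}\le\zeta$. With probability at least $1-5|\mathcal G|^2\zeta\ge1-\delta$, none of these events occurs and none of the wrong verdicts in the statement occurs.

Every region $g^*\setminus g$ is informative, and every region $g\setminus g^*$ is uninformative. Those that are heavy are large, so their verdicts are correct. Hence $g^*$ survives. If $g$ has error greater than $\varepsilon$, one of these two regions has mass greater than $\varepsilon/2$. It is heavy, and its verdict discards $g$. ∎

Below, $k$ is the least integer that satisfies the condition of Lemma 7 and any further condition stated. Algorithm 1 uses at most $3n=O(k/\varepsilon)$ labels. Without a twin test it uses $2n$ pool points. With a twin test for $V$ it uses at most

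$$
n(L+2)\ \le\ \frac{131\,nJ\,\mathrm{pk}(V)}{\lambda\varepsilon}\ \le\ J\,\mathrm{pk}(V)\,n^2 \tag{4}
$$

pool points, since $n\ge1024/(\lambda^2\varepsilon)$.

**Proof of Theorem 1(b).** Use Rule F and require $k\ge Cd\lambda^{-1}\ln(1/\lambda)$. For large enough $C$, this gives $k\ge d$ and $(ek/d)^d\le e^{k\lambda/32}$. Since $e^{-k\lambda/32}\le\zeta$, Lemma 6 bounds the probability of each wrong verdict by $2\zeta$. Apply Lemma 7. ∎

**Proof of Theorem 3(b).** Use Rule T, and apply Lemmas 5 and 7. The functions $f\mapsto f(x)$, for $x\in\mathcal X$, form a class of VC dimension $d^*$ on $\mathcal F$. Haussler's bound and $d^*+1\le2^{d^*}$ give

$$
\mathrm{pk}(\mathcal F)\le e(d^*+1)(16e/\lambda)^{d^*}\le(87/\lambda)^{d^*+1}.
$$

The pool bound follows from (4) and $J\le2^{|\mathcal G|}$. ∎

**Proof of Theorem 1(c).** If $|\mathcal G|>2^d$, then $d\ln(1/\lambda)/\lambda\le2\ln|\mathcal G|/\lambda^2$, and part (b) already gives the claim. Otherwise $2^{|\mathcal G|}\le(\sqrt2)^{2^{d+1}}$. Assouad's bound gives $d^*+1\le2^{d+1}$. Since $87\sqrt2<128$, the claim follows from Theorem 3(b). ∎

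**Proof of Theorem 2(b).** Use Rule FT$(m)$ with $m=\frac14\log_2N$, and require $k\ge32\lambda^{-1}\ln(|\mathcal F||\mathcal G|^2/m)$. Since $m\ge\frac18\ln(3N)$ for $N\ge2$, we have $3n\le q$ when $C$ is large enough.

Let $R$ be large and uninformative. By Lemma 6, $|V_R|>m/|\mathcal G|^2$ has probability at most $2\zeta$. The twin test uses fresh examples, so Lemma 5 applies conditionally on $V$. It accepts $R$ with probability at most $2\zeta$.

Let $R$ be large and informative. Except with probability $2\zeta$, we have $f^*\in V_R$. Then either $R$ is accepted because $|V_R|>m/|\mathcal G|^2$, or $f^*\in V$ and the twin test rejects $R$ with probability at most $2\zeta$. So Lemma 7 applies.

It remains to bound the pool. If $m<|\mathcal G|^2$, then $V=\emptyset$ and no twin test is run. Otherwise $J\le2^{|\mathcal G|}\le2^m$. Also $|V|\le m$, so $\mathrm{pk}(V)\le2^{|V|}\le2^m$. By (4), the algorithm uses at most $4^mq^2=\sqrt N\,q^2\le N$ pool points. ∎

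### A.4 Proof of Corollary 1

We use disagreement-based sampling (Cohn et al., 1994; Hanneke & Yang, 2015). Maintain a set of selectors, initially $\mathcal G$, and let $\Delta$ be the set of points where two of them disagree. In each of $T$ rounds, take $\lceil2N_0/\varepsilon\rceil$ fresh pool points. Stop if fewer than $N_0$ lie in $\Delta$. Otherwise run Algorithm 1 on $N_0$ of them with the current selectors, and keep the survivors. The parameters chosen for $\mathcal G$ remain valid, since a subclass has no more regions or cells. At the end, output any current selector.

If $\mathcal D(\Delta)>\varepsilon$, the round stops with probability at most $e^{-N_0/4}\le\delta/(2T)$. The process conditioned on $\Delta$ still satisfies Definition 1. By Lemma 7, except with probability $\delta/(2T)$, $g^*$ survives and every survivor $g$ has $\mathcal D(g\triangle g^*\mid\Delta)\le1/(2\mathfrak s)$.

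The new disagreement set lies in $\Delta$ and is the union of the sets $g\triangle g^*$ over the survivors. Take a minimal subfamily with the same union. Each member contains a point that no other member contains, so the subfamily has at most $\mathfrak s$ members. Hence each round at least halves $\mathcal D(\Delta)$. With probability at least $1-\delta$, the procedure ends with $g^*$ among the current selectors and $\mathcal D(\Delta)\le\varepsilon$. ∎

## B Technical Lemmas

The proofs use the following published results.

**Lemma 8 (Sauer, 1972).** *A binary class of VC dimension at most $d$ has at most $(ek/d)^d$ restrictions to $k$ points, for $k\ge d\ge1$.*

**Lemma 9 (Assouad, 1983).** *A binary class of VC dimension at most $d$ has dual VC dimension at most $2^{d+1}-1$.*

**Lemma 10 (Haussler, 1995).** *Let a binary class have VC dimension $m$, let $\mu$ be a distribution on its domain, and let $0<\gamma\le1$. Any subfamily whose members pairwise disagree on $\mu$-mass greater than $\gamma$ has at most $e(m+1)(2e/\gamma)^m$ members.*

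**Lemma 11 (Hoeffding and Chernoff bounds).** *An average of $k$ independent variables, each in an interval of length $b$, deviates from its mean by at least $u$ in a given direction with probability at most $e^{-2ku^2/b^2}$. A binomial variable $X$ with mean $\nu$ satisfies $\mathbb P(X\le\nu/2)\le e^{-\nu/8}$, and $\mathbb P(X\ge a)\le(e\nu/a)^a$ for $a>\nu$.*
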